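# A Short Proof of the Error Bounds for Temporal Score Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantee of Xu et al. (2025) that Temporal Score Rescaling (TSR) approximates the score of a sharpened mixture of well-separated Gaussians. The proof rests on one identity for the difference of two posterior means, in which the nearest mode cancels and all other coefficients are nonnegative. Estimating these coefficients yields both the polynomial and the exponential bound. The same calculation improves the worst-case error over time from $O(\sqrt\epsilon)$ to the optimal $O(\epsilon^2)$, where $\epsilon$ is the ratio of mode width to mode separation. The original statements leave the required separation and one constant in an exponent unspecified. We supply both, and show that the statements are false without such qualifications.

## 1 Introduction

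Diffusion and flow models generate data by following the scores of noisy distributions. TSR (Xu et al., 2025) multiplies these scores by a time-dependent scalar, with the aim of shrinking each mode while keeping its location and weight. This is exact for a single isotropic Gaussian. For a mixture, its justification is the main theoretical result of Xu et al. (their Theorems B.2 and B.3): the expected score error obeys an exponential and a polynomial bound, and it tends to zero as the modes become narrow relative to their separation.

The original proof uses three lemmas, with a different mechanism for each bound, and then splits the time axis to obtain convergence. We ask whether one mechanism is enough.

Our starting point is to measure every squared distance relative to the nearest mode. Increasing the variance then increases every unnormalized responsibility, except that of the nearest mode, which stays equal to one. The score error is therefore controlled by a sum of $N-1$ nonnegative scalars. This gives a proof that a) obtains both bounds from one identity, b) uses only the second moment and the moment generating function of a Gaussian, and c) yields uniform convergence, at the optimal rate, without splitting time.

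We recover the original bounds with their original constants under an explicit form of the standing assumption that the modes are well separated. We also prove an exponential bound that needs no separation assumption. Section 4.1 compares the statements in detail.

## 2 Prior Art

**Error Bounds for TSR.** The closest work, and the only earlier proof that we know of, is Appendix B of Xu et al. (2025). It first reduces the error to the $\ell_1$ distance between two responsibility vectors. For the exponential bound, it rounds both vectors to one-hot vectors and treats three resulting terms by approximate Gaussian tail estimates. For the polynomial bound, it invokes a Lipschitz inequality for softmax. We retain its second-moment computation and its substitution for the $O(\sqrt\epsilon)$ rate. Our identity replaces the rounding, the tail estimates and the Lipschitz inequality.

**Tempering Diffusion Models.** Li et al. (2026) analyze tempered mixtures by neglecting cross terms near each mode. Goyal and Yadav (2026) describe tempered scores through the covariance of the denoising posterior. Both study a global power of the data density, whereas the target here keeps the mixture weights fixed.

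**Gibbs Weights and Pairwise Bounds.** Our ingredients are classical. Comparing two temperatures through the unnormalized weights of a nonnegative energy is standard in simulated annealing (e.g., Štefankovič et al., 2009). Summing square roots of pairwise likelihood ratios is the union–Bhattacharyya method of coding theory (e.g., Gallager, 1968). For mixtures with misspecified variance, Serov et al. (2026) also subtract the nearest-center energy, and they bound the classification error by an exponential with a prefactor proportional to $N-1$. Our contribution is to apply these ideas to the *difference* of the weights. This retains a factor measuring the variance mismatch, which is what removes the need to split time.

## 3 Formulation

### 3.1 Preliminaries

Let $\mu_1,\dots,\mu_N\in\mathbb R^d$ be distinct, with $N\ge2$, and let $\sigma>0$. The data distribution is the uniform mixture of the $\mathcal N(\mu_n,\sigma^2I)$. Sharpening by a factor $k\ge1$ replaces $\sigma^2$ by $\sigma^2/k$. The forward process multiplies a sample by $\alpha_t\ge0$ and adds independent $\mathcal N(0,\sigma_t^2I)$ noise, which gives

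$$p_t^k=\frac1N\sum_{n=1}^N\mathcal N(\alpha_t\mu_n,\sigma_{t,k}^2I),\qquad \sigma_{t,k}^2=\frac{\alpha_t^2\sigma^2}{k}+\sigma_t^2 .$$

Notations:

- $\Delta,\Delta_{\max}$: the smallest and largest distance between two of the $\mu_n$.
- $\epsilon=\sigma/\Delta$: the relative width of a mode.
- $m_n=\alpha_t\mu_n$ and $D=\alpha_t\Delta_{\max}$: the centers at time $t$ and their diameter.
- $a=\sigma_{t,1}^2$ and $b=\sigma_{t,k}^2$: the original and sharpened variances. They satisfy $b\le a\le kb$.
- $\theta=1-b/a\in[0,1)$: the variance mismatch.
- $z=\alpha_t^2\Delta^2/(8a)$: the separation at time $t$.
- $H_n(x)=\frac12\|x-m_n\|^2$: the energy of mode $n$ at $x$.

Since $a-b\le\alpha_t^2\sigma^2$, the mismatch is small whenever the separation is not large:

$$\theta\le\frac{\alpha_t^2\sigma^2}{a}=8\epsilon^2z. \tag{1}$$

### 3.2 Error of the Rescaled Score

The mixture with centers $m_n$ and component variance $v$ has score $(M_v(x)-x)/v$, where

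$$M_v(x)=\frac{\sum_n e^{-H_n(x)/v}\,m_n}{\sum_n e^{-H_n(x)/v}}$$

is the posterior mean of the center. TSR uses $\frac ab\nabla\log p_t^1$ in place of $\nabla\log p_t^k$.

**Definition 3.1 (Score Error; Xu et al., Definition B.1).**

$$\mathrm{Error}(t)=\mathbb E_{x\sim p_t^k}\Big\|\frac ab\nabla\log p_t^1(x)-\nabla\log p_t^k(x)\Big\|=\frac1b\,\mathbb E_{x\sim p_t^k}\|M_a(x)-M_b(x)\|.$$

## 4 Proof for Mixtures of Gaussians

Section 4.1 states the results. Section 4.2 derives them from one lemma, which is proved in Section 4.3.

### 4.1 Upper Bounds on the Error

**Theorem 4.1 (Upper Bounds).** *For every mixture and schedule as above, every $t$ and every $k\ge1$,*

$$\mathrm{Error}(t)\le B_{\rm poly}:=\frac{\alpha_t\Delta_{\max}}{4\sigma_{t,k}^2}\Big(\frac1{\sigma_{t,k}^2}-\frac1{\sigma_{t,1}^2}\Big)N\big(d\sigma_{t,k}^2+\alpha_t^2\Delta_{\max}^2\big), \tag{2}$$

$$\mathrm{Error}(t)\le (N-1)\,\frac Db\,\theta\,e^{-(1+\theta)z}. \tag{3}$$

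*If the modes are well separated, in the sense that $\epsilon\le4/(N-1)$, or if $N\le7$, then for all $t$*

$$\mathrm{Error}(t)\le B_{\exp}:=6\,\frac{\alpha_t\Delta_{\max}}{\sigma_{t,k}^2}\exp\Big(-\frac{\alpha_t^2\Delta^2}{8\sigma_{t,1}^2}\Big). \tag{4}$$

**Theorem 4.2 (Vanishing of the Error).** *Fix the means, $k\ge1$ and $\tau>0$. Let $\sigma_t^2=1-\alpha_t^2$ and $\sigma=\epsilon\Delta$. As $\epsilon\to0$, the following hold uniformly in $t$.*

*(i) If $1-\alpha_t^2>\tau\sqrt\epsilon$, then $B_{\rm poly}=O(\sqrt\epsilon)$.*

*(ii) If $1-\alpha_t^2\le\tau\sqrt\epsilon$, then $B_{\exp}=O\Big(\dfrac1{\sqrt\epsilon\,\Delta}\exp\Big(-\dfrac{\Delta^2}{8\tau\sqrt\epsilon}\Big)\Big)$.*

*(iii) At all times, $\mathrm{Error}(t)=O(\epsilon^2)$.*

**Relation to the Original Statements.** Bounds (2) and (4) are those of Theorem B.2 of Xu et al. Parts (i) and (ii) give their Theorem B.3, under the schedule assumed in its proof. Bound (3) and part (iii) are additions. Three points need care.

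- *Sharpening.* The assumption $k\ge1$ is implicit in the original, since $B_{\rm poly}<0$ when $k<1$ and $\alpha_t>0$. Section 5.2 treats $k<1$.
- *Separation.* The original assumes well-separated modes but gives no threshold. As a claim about all mixtures, (4) is false, and no condition on $\epsilon$ alone repairs it (Proposition 5.1). Our condition holds for every fixed set of means once $\epsilon$ is small. With no condition at all, (3) gives (4) with $N-1$ in place of $6$.
- *The exponent.* The original states (ii) with $\tau=1$ and the factor $\exp(-1/\sqrt\epsilon)$. Its proof takes $\tau=\Delta^2$, reaches the exponent $-\alpha_t^2/(16\sqrt\epsilon)$, and suppresses the constant. Part (ii) covers both thresholds with the exact constant. For $\tau=1$ it gives the printed expression literally when $\Delta^2\ge8$. For $\Delta^2<8$ the literal expression is false (Section 5.1).

### 4.2 Proof of the Theorems

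**Lemma 4.3 (Pointwise Comparison).** *Let $a\ge b>0$ and $\theta=1-b/a$. At every $x$ and for every index $i$,*

$$\|M_a-M_b\|\le D\,\theta\,\min\Big\{\frac1{2b}\sum_nH_n,\ \ \sum_{n\ne i}e^{-(H_n-H_i)/(2a)}\Big\}.$$

**Proof of Theorem 4.1.** Condition on the component $i$ that generates $x$, so that $x=m_i+\sqrt b\,\xi$ with $\xi\sim\mathcal N(0,I)$. Put $r_n=\|m_i-m_n\|$. Then

$$H_n-H_i=\tfrac12r_n^2+\sqrt b\,\langle\xi,m_i-m_n\rangle\sim\mathcal N\big(\tfrac12r_n^2,\;b\,r_n^2\big).$$

Since $\mathbb EH_i=db/2$, we get

$$\mathbb EH_n=\frac{db+r_n^2}{2},\qquad \mathbb E\,e^{-(H_n-H_i)/(2a)}=\exp\Big(-\frac{r_n^2}{4a}+\frac{b\,r_n^2}{8a^2}\Big)=e^{-(1+\theta)r_n^2/(8a)}.$$

Insert these expectations into Lemma 4.3. The first gives (2), because $r_n\le D$ and $\theta/b=1/b-1/a$. The second gives (3), because $r_n\ge\alpha_t\Delta$ for $n\ne i$.

To deduce (4) from (3), we need $(N-1)\theta e^{-\theta z}\le6$. This is clear for $N\le7$. If $\epsilon\le4/(N-1)$, use (1) and maximize at $\theta=2\epsilon$:

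$$(N-1)\,\theta e^{-\theta z}\le(N-1)\,\theta e^{-\theta^2/(8\epsilon^2)}\le\frac{2(N-1)\epsilon}{\sqrt e}\le\frac8{\sqrt e}<6. \qquad\blacksquare$$

**Proof of Theorem 4.2.** From $a\le kb$ and $\sigma_t^2+\alpha_t^2=1$,

$$\frac Db\le k\Delta_{\max}\frac{\sigma_t^2+\alpha_t^2}{a}\le k\Delta_{\max}\Big(1+\frac{8z}{\Delta^2}\Big)=O(1+z). \tag{5}$$

(i) Here $a\ge b>\tau\sqrt\epsilon$, so $1/b=O(\epsilon^{-1/2})$ and, by (1), $\theta=O(\epsilon^{3/2})$. Hence

$$B_{\rm poly}=\frac{ND\theta}{4b}\Big(d+\frac{D^2}b\Big)=O(\sqrt\epsilon).$$

(ii) Here $a/\alpha_t^2=\sigma^2+\sigma_t^2/\alpha_t^2\le\tau\sqrt\epsilon+O(\epsilon)$, so $z\ge\Delta^2/(8\tau\sqrt\epsilon)-O(1)$. By (5), $B_{\exp}=O\big((1+z)e^{-z}\big)$. The claim follows because $(1+z)e^{-z}$ decreases on $[0,\infty)$.

(iii) By (1), (3) and (5), $\mathrm{Error}(t)=O\big(\epsilon^2z(1+z)e^{-z}\big)$. The function $z(1+z)e^{-z}$ is bounded on $[0,\infty)$. $\blacksquare$

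### 4.3 Proof of the Lemma

Let $*$ index a center nearest to $x$. Put $u_n=H_n-H_*\ge0$ and $Z=\sum_ne^{-u_n/a}$. The definition of $M_b$ says that $\sum_ne^{-u_n/b}(m_n-M_b)=0$. Therefore

$$\boxed{\;M_a-M_b=\sum_{n\ne *}c_n\,(m_n-M_b),\qquad c_n=\frac{e^{-u_n/a}-e^{-u_n/b}}{Z}\ge0,\;}$$

where the term $n=*$ drops out because $u_*=0$. As $M_b$ is a convex combination of the centers, $\|m_n-M_b\|\le D$. It remains to bound $\sum_{n\ne*}c_n$.

**Polynomial Bound.** For $n\ne*$ we have $Z\ge1+e^{-u_n/a}\ge2e^{-u_n/a}$, so

$$c_n\le\tfrac12\big(1-e^{-\theta u_n/b}\big)\le\frac{\theta u_n}{2b}\le\frac{\theta H_n}{2b}.$$

**Exponential Bound.** We may assume $a>b$. Put $s=e^{-u_n/(2a)}\in(0,1]$ and $p=2(a/b-1)>0$. Since $Z\ge1$, we have $c_n\le s\,(s-s^{1+p})$. The bracket is largest at $s^p=1/(1+p)$, so

$$s-s^{1+p}\le\frac{p}{(1+p)^{1+1/p}}\le\frac p{p+2}=\theta,$$

where the second step is Bernoulli's inequality. Thus $c_n\le\theta e^{-u_n/(2a)}$. Finally, $u_n\ge H_n-H_i$ for every $n$, so

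$$\sum_{n\ne*}c_n\le\theta\Big(\sum_ne^{-u_n/(2a)}-1\Big)\le\theta\sum_{n\ne i}e^{-(H_n-H_i)/(2a)}. \qquad\blacksquare$$

## 5 Analysis

The proof is now complete. This section shows that the qualifications in Section 4.1 are needed and that the rates in (ii) and (iii) are optimal. It then records two extensions.

### 5.1 Sharpness on Toy Distributions

**Modes on a Hypercube.** The original argument bounds the total responsibility of all competing modes by a single pairwise confusion probability. This omits a sum over the competitors, and the omission matters when there are many of them.

**Proposition 5.1.** *Let $k=2$ and $\sigma_t^2=1-\alpha_t^2$. For every $C>0$ and every sufficiently small $\epsilon>0$, there are a mixture with $\sigma/\Delta=\epsilon$ and a noise level at which $\mathrm{Error}(t)>C\,\frac Db\,e^{-z}$.*

**Proof.** Put $b=4\epsilon^2<1$. Choose $\sigma_t^2=b/2$ and $\sigma^2=b/\alpha_t^2$, and take the $2^d$ means $\{\pm1/\alpha_t\}^d$. Then $\sigma/\Delta=\epsilon$ and $\sigma_{t,2}^2=b$, and

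$$a=\tfrac32b,\qquad D=2\sqrt d,\qquad z=\frac1{3b}.$$

The mixture is a product measure, and the $l$-th coordinate of $M_v(x)$ is $\tanh(x_l/v)$. Let $g(y)=\tanh(y/b)-\tanh(2y/(3b))$ and $Y\sim\mathcal N(1,b)$. The function $g^2$ is even and bounded. The law of large numbers and bounded convergence therefore give

$$\frac bD\,\mathrm{Error}(t)=\frac12\,\mathbb E\Big(\frac1d\sum_{l=1}^dg(x_l)^2\Big)^{1/2}\ \longrightarrow\ \frac12\big(\mathbb E\,g(Y)^2\big)^{1/2}\qquad(d\to\infty).$$

On $[b,2b]$, the function $g$ exceeds a positive absolute constant, and the density of $Y$ is at least $(2\pi b)^{-1/2}e^{-1/(2b)}$. So the limit is at least $c\,b^{1/4}e^{-1/(4b)}$ for an absolute $c>0$. The ratio of this quantity to $e^{-z}$ is $c\,b^{1/4}e^{1/(12b)}$, which exceeds $C$ for all small $b$. For each such $b$, take $d$ large. $\blacksquare$

**Two Modes on a Line.** Take the means $\pm1$, and fix $k>1$ and $0<\alpha_t<1$. Then $M_v(x)=\alpha_t\tanh(\alpha_tx/v)$. As $\epsilon\to0$, both $a$ and $b$ tend to $\sigma_t^2>0$, and $1/b-1/a=\Theta(\epsilon^2)$. By the mean value theorem, $|M_a-M_b|\ge c\,\epsilon^2$ on $[1,2]$ for some $c>0$. The probability of this interval stays bounded away from zero, so the rate in Theorem 4.2(iii) cannot be improved.

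**The Threshold Time.** For any fixed means, at $1-\alpha_t^2=\tau\sqrt\epsilon$ we have $b\sim\tau\sqrt\epsilon$ and $z=\Delta^2/(8\tau\sqrt\epsilon)+O(1)$. Hence $B_{\exp}$ has exactly the order stated in Theorem 4.2(ii), and the constant in that exponent cannot be increased.

### 5.2 Flattening and Flow Schedules

**Flattening.** For $0<k<1$ we have $b\ge a$. Put $\theta'=1-a/b$ and $z'=\alpha_t^2\Delta^2/(8b)$, and apply Lemma 4.3 with $a$ and $b$ exchanged. Under component $i$ we have $\mathbb E\,e^{-(H_n-H_i)/(2b)}=e^{-r_n^2/(8b)}$, so

$$\mathrm{Error}(t)\le(N-1)\,\frac Db\,\theta'e^{-z'}.$$

Here $\theta'\le8\epsilon^2z'/k$, and $1/b\le1+8z'/\Delta^2$ when $\sigma_t^2=1-\alpha_t^2$. Thus Theorem 4.2(iii) holds for every fixed $k>0$.

**Flow Matching.** For $\alpha_t=1-t$ and $\sigma_t=t$ we have $\alpha_t^2+\sigma_t^2\ge\frac12$. The bounds on $1/b$ lose only a factor of two, so the error is again $O(\epsilon^2)$ uniformly in $t\in[0,1]$.

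## 6 Discussion

Both error bounds for TSR follow from one identity between posterior means. Keeping the mismatch factor $\theta$ also explains why the error is small at every time: by (1), the two variances differ appreciably only when the modes are far apart relative to the noise. The scope is that of the original theorem, namely exact scores of uniform mixtures with a common isotropic covariance. We do not bound the error of the final sample distribution, and we do not claim that the separation threshold $4/(N-1)$ is optimal.
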